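# A direct proof of posterior contraction for ergodic diffusions with Riemann-Liouville priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Panzar and Van Zanten on the posterior contraction rate for the drift of an ergodic diffusion. The proof diagonalizes the Gaussian posterior along the observed path. It uses no tests, sieves, entropy bounds, small ball probabilities or local times.

## 1 Introduction

This paper concerns Bayesian estimation of the drift $\theta$ in the equation

$$dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dW_t,$$

when the path of $X$ is observed up to a large time $T_n$ and $\sigma$ is known. Panzar and Van Zanten (2009) took as prior a modified Riemann-Liouville process on a slowly growing interval. They proved that for an $\alpha$-smooth drift the posterior contracts at the rate $T_n^{-\alpha/(1+2\alpha)}$, apart from a logarithmic factor. We prove the same theorem, for the same prior, distance and rate, and for every $\alpha>0$.

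The original proof rests on four substantial results:

- the testing theory for Brownian semimartingale models of Van der Meulen et al. (2006);
- a comparison of random and deterministic distances through local time (Van Zanten (2003));
- the construction of sieves from Borell's inequality (Van der Vaart and Van Zanten (2008));
- a bound on the concentration function of the Riemann-Liouville process from that same paper, which includes a small ball estimate.

We know of no other proof. For periodic drifts, the testing approach was also followed by Van Waaij and Van Zanten (2016) and Nickl and Ray (2020). Closest to our method is Pokern et al. (2013), where the Gaussian form of the posterior is used directly, again for periodic drifts. That analysis needs limit theorems for local time, an integer value of $\alpha+1/2$, and a true drift with half a derivative more than $\alpha$.

Our starting point is that the likelihood is quadratic in the same random norm in which the loss is measured, so that this norm need not be compared with any other. In a basis that depends on the path, the posterior is a product of one-dimensional normal laws. Its distance to the truth is then controlled by an approximation error and a log-determinant. Both are bounded by calculus, uniformly over all paths. The long-run behaviour of the diffusion enters only at the end, to show that the path stays inside the interval carrying the prior.

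Several of the devices are borrowed, although we prove everything that we use.

- Inequality (3.6) is Robbins' method of mixtures, in the form given by De la Peña et al. (2007) and Abbasi-Yadkori et al. (2011). See Whitehouse et al. (2023) for the Hilbert space version, which is due to Abbasi-Yadkori.
- The log-determinant is, up to a factor, the information gain of Gaussian process regression. Janz et al. (2026) bound it for arbitrary designs by first bounding the effective dimension through approximation, and we take the same route. A local Taylor expansion of a feature map, as in our Lemma 4.1, appears in Maran and Szepesvári (2026).
- The conclusion of Lemma 4.2 is known from Van der Vaart and Van Zanten (2008); see also Castillo (2008). We derive it from Marchaud's formula for fractional derivatives (see Samko et al. (1993)), arranged as a reproducing formula of Calderón type.

What is added here is the posterior inequality of Theorem 3.1 and the resulting elementary route to the contraction rate.

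Section 2 states the theorem. Section 3 proves the inequality for general Gaussian priors, and Section 4 applies it to the Riemann-Liouville prior.

## 2 Main results

### 2.1 Model assumptions

The data are $X^{T_n}=(X_t:t\in[0,T_n])$, where $T_n\to\infty$ and

$$dX_t=\theta_0(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{2.1}$$

for a standard Brownian motion $W$ and a fixed $x_0\in\mathbb R$. The coefficients satisfy the usual Lipschitz and linear growth conditions. Furthermore, $0<\inf\sigma\le\sup\sigma<\infty$ and

$$\limsup_{|x|\to\infty}\theta_0(x)\,\mathrm{sign}(x)<0. \tag{2.2}$$

We write $\mathbb P_{\theta_0}$ and $\mathbb E_{\theta_0}$ for probability and expectation under (2.1).

### 2.2 Construction of the prior

Fix $\alpha>0$ and let $q$ be the integer with $q<\alpha\le q+1$. The modified Riemann-Liouville process on $[0,M]$ is

$$S^{\alpha,M}_x=M^\alpha\sum_{i=0}^{q+1}Z_i\Big(\frac xM\Big)^i+\int_0^x(x-y)^{\alpha-1/2}\,dB_y,$$

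where the standard normal variables $Z_i$ and the Brownian motion $B$ are all independent. Given $M_n>0$, the prior $\Pi_n$ is the law of

$$S^{\alpha,2M_n}_{x+M_n}1_{[-M_n,M_n]}(x),\qquad x\in\mathbb R. \tag{2.3}$$

The posterior $\Pi_n(\cdot\mid X^{T_n})$ has a density relative to $\Pi_n$ proportional to the likelihood

$$\Lambda(\theta)=\exp\Big(\int_0^{T_n}\frac{\theta(X_t)}{\sigma^2(X_t)}\,dX_t-\frac12\int_0^{T_n}\frac{\theta^2(X_t)}{\sigma^2(X_t)}\,dt\Big). \tag{2.4}$$

As usual, we take a version of $\Lambda$ that is jointly measurable in $\theta$ and the path.

### 2.3 Contraction rates

The loss is the random Hellinger distance $h_n$, given by

$$h_n^2(\theta,\psi)=\frac1{T_n}\int_0^{T_n}\Big(\frac{\theta(X_t)-\psi(X_t)}{\sigma(X_t)}\Big)^2dt.$$

The class $C^\alpha(\mathbb R)$ consists of the functions $f$ whose derivatives of orders $1,\dots,q$ exist and are bounded, and for which $f^{(q)}$ is Hölder continuous of order $\alpha-q$ on $\mathbb R$. The function $f$ itself may be unbounded.

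**Theorem 2.1** (Panzar and Van Zanten (2009)). *In the model of Section 2.1, suppose that $\theta_0\in C^\alpha(\mathbb R)$, where $\alpha>0$. Let $\Pi_n$ be the law of (2.3) with $M_n=\log^pT_n$ and $p>1$, and put*

$$\varepsilon_n=\Big(\frac{T_n}{\log^pT_n}\Big)^{-\alpha/(1+2\alpha)}.$$

*Then for every sufficiently large constant $L$,*

$$\Pi_n\big(\theta:h_n(\theta,\theta_0)>L\varepsilon_n\mid X^{T_n}\big)\to0\quad\text{in }\mathbb P_{\theta_0}\text{-probability}.$$

The proof bounds the expectation of this posterior probability by $e^{-T_n\varepsilon_n^2}+CT_ne^{-cM_n}$, for constants $c,C>0$. It also covers a fixed prior, with $M_n$ constant; see Remark 4.3.

## 3 A general posterior bound for Gaussian priors in diffusion models

### 3.1 Gaussian priors along the observed path

Fix $T>0$ and a compact interval $J$. Define the random semi-inner product

$$\langle f,g\rangle_T=\int_0^T\frac{f(X_t)g(X_t)}{\sigma^2(X_t)}1_J(X_t)\,dt,$$

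and let $\|\cdot\|_T$ be the corresponding seminorm.

Let $H$ be a real Hilbert space with orthonormal basis $\phi_1,\phi_2,\dots$, and let $\Phi:\mathbb R\to H$ be bounded, measurable and zero outside $J$. For $u\in H$ put

$$f_u(x)=\langle u,\Phi(x)\rangle,\qquad G(u)=\sum_i\langle u,\phi_i\rangle\gamma_i,$$

where the $\gamma_i$ are independent standard normal variables, independent of the data. We write $\mathbb E_G$ for expectation over the $\gamma_i$. In this section the prior $\Pi$ is the law of a measurable version of the process $\theta(x)=G(\Phi(x))$.

The random operator

$$A=\int_0^T\frac{\Phi(X_t)\otimes\Phi(X_t)}{\sigma^2(X_t)}\,dt$$

on $H$ is nonnegative, has finite trace, and satisfies $\langle Au,v\rangle=\langle f_u,f_v\rangle_T$. Let $(e_j)$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $\lambda_j$. The two quantities that govern the posterior are

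$$R=\inf_{u\in H}\big(\|f_u-\theta_0\|_T^2+\|u\|^2\big),\qquad D=\log\det(1+A)=\sum_j\log(1+\lambda_j).$$

### 3.2 The posterior bound

**Theorem 3.1.** *For every $s>0$,*

$$\mathbb E_{\theta_0}\,\Pi\big(\theta:\|\theta-\theta_0\|_T^2>3R+6D+6s\mid X^T\big)\le e^{-s}.$$

*Proof.* *The likelihood.* Define the $H$-valued integrals

$$a=\int_0^T\frac{\theta_0(X_t)\Phi(X_t)}{\sigma^2(X_t)}\,dt,\qquad \xi=\int_0^T\frac{\Phi(X_t)}{\sigma(X_t)}\,dW_t.$$

Almost surely under the joint law of $G$ and the data,

$$\int_0^T\frac{\theta(X_t)}{\sigma(X_t)}\,dW_t=G(\xi). \tag{3.1}$$

Indeed, this holds by linearity if $\Phi$ is replaced by its projection $\Phi_m$ on the span of $\phi_1,\dots,\phi_m$. By the Itô isometry, the replacement changes each side by a variable with second moment $\mathbb E_{\theta_0}\int_0^T\|(\Phi-\Phi_m)(X_t)\|^2\sigma^{-2}(X_t)\,dt$, which tends to $0$.

Now fix the path, outside a null set. Write $b_j=\langle b,e_j\rangle$ for $b\in H$, and $f_j=f_{e_j}$. The $f_j$ are orthogonal for $\langle\cdot,\cdot\rangle_T$, with $\|f_j\|_T^2=\lambda_j$ and $\langle f_j,\theta_0\rangle_T=a_j$. Under the prior the variables $\zeta_j=G(e_j)$ are independent and standard normal, and almost surely

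$$\theta=\sum_j\zeta_jf_j\quad\text{in }\|\cdot\|_T. \tag{3.2}$$

The series converges because $\sum\lambda_j\zeta_j^2<\infty$. Its sum is $\theta$ because $\mathbb E_G\|\theta-\sum_{j\le m}\zeta_jf_j\|_T^2=\sum_{j>m}\lambda_j\to0$. By (2.1), (3.1) and (3.2),

$$\Lambda(\theta)=\exp\Big(\langle\theta,\theta_0\rangle_T+G(\xi)-\tfrac12\|\theta\|_T^2\Big)=\prod_je^{(a_j+\xi_j)\zeta_j-\lambda_j\zeta_j^2/2}. \tag{3.3}$$

For every $b\in H$ we have

$$\mathbb E_G\prod_je^{b_j\zeta_j-\lambda_j\zeta_j^2/2}=\exp\Big(\frac12\sum_j\frac{b_j^2}{1+\lambda_j}-\frac D2\Big). \tag{3.4}$$

For finitely many factors this is the elementary Gaussian integral. We may pass to the limit because the partial products have second moments at most $e^{2\|b\|^2}$.

*The posterior.* By (3.4) the normalizing constant of the posterior is finite and positive. Since (3.3) is a product, the $\zeta_j$ remain independent under the posterior. Completing the square gives

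$$\zeta_j=\frac{a_j+\xi_j}{1+\lambda_j}+\frac{\eta_j}{\sqrt{1+\lambda_j}},$$

where the $\eta_j$ are independent and standard normal under the posterior. With $u^*=(1+A)^{-1}a$, the expansion (3.2) becomes

$$\theta-\theta_0=(f_{u^*}-\theta_0)+\sum_j\frac{\xi_j}{1+\lambda_j}f_j+\sum_j\frac{\eta_j}{\sqrt{1+\lambda_j}}f_j.$$

The expression minimized in $R$ equals $\|\theta_0\|_T^2-2\langle a,u\rangle+\langle(1+A)u,u\rangle$, so its minimum is attained at $u^*$. In particular $\|f_{u^*}-\theta_0\|_T^2\le R$. Hence

$$\|\theta-\theta_0\|_T^2\le3(R+Q+V),\qquad Q=\sum_j\frac{\xi_j^2}{1+\lambda_j},\qquad V=\sum_j\frac{\lambda_j\eta_j^2}{1+\lambda_j}.$$

*Two exponential moments.* The posterior expectation of $e^{V/2}$ is

$$\prod_j\Big(1-\frac{\lambda_j}{1+\lambda_j}\Big)^{-1/2}=e^{D/2}.$$

By Markov's inequality, the posterior probability in the theorem is therefore at most

$$\Pi(Q+V>2D+2s\mid X^T)\le e^{-s}e^{(Q-D)/2}. \tag{3.5}$$

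The right side does not depend on the choice of eigenbasis, since $Q=\langle\xi,(1+A)^{-1}\xi\rangle$. Finally, (3.4) with $b=\xi$, together with (3.1) and Fubini's theorem, gives

$$\mathbb E_{\theta_0}e^{(Q-D)/2}=\mathbb E_G\,\mathbb E_{\theta_0}\exp\Big(\int_0^T\frac{\theta(X_t)}{\sigma(X_t)}\,dW_t-\frac12\int_0^T\frac{\theta^2(X_t)}{\sigma^2(X_t)}\,dt\Big)\le1, \tag{3.6}$$

because for fixed $\theta$ the exponential is a nonnegative local martingale started at $1$. Taking expectations in (3.5) completes the proof. $\square$

## 4 Proof of the main result

### 4.1 Auxiliary results for the Riemann-Liouville prior

In this subsection the constants implied by $\lesssim$ depend only on $\alpha$. Put $\beta=\alpha+1/2$ and $r=q+2$, so that $r>\beta$. Let $k(y)=y^{\beta-1}$ for $y>0$ and $k(y)=0$ for $y\le0$. We take $H=\mathbb R^r\oplus L^2[0,1]$ and define the bounded, continuous map

$$\Psi(y)=\big((1,y,\dots,y^{r-1}),\;k(y-\cdot)\big)\in H,\qquad y\in[0,1].$$

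Then $\langle\Psi(y),\Psi(z)\rangle$ is the covariance function of $S^{\alpha,1}$. The first lemma will bound $D$, and the second will bound $R$.

**Lemma 4.1.** *For every $v>0$ there is a subspace $U\subset H$ with $\dim U\le2rv$ such that $\mathrm{dist}(\Psi(y),U)\lesssim v^{-\alpha}$ for all $y\in[0,1]$.*

*Proof.* If $v<1$, take $U=\{0\}$. Otherwise put $\delta=1/\lfloor v\rfloor\le2/v$, and let $U$ be spanned by $\mathbb R^r$ and the functions

$$s\mapsto k^{(i)}(z-s)1_{\{s<z-\delta\}},\qquad 0\le i<r,\quad z\in\{0,\delta,\dots,1-\delta\}.$$

Its dimension is at most $r+r\lfloor v\rfloor\le 2rv$.

Let $y\in[z,z+\delta]$. For $s<z-\delta$, approximate $k(y-s)$ by its Taylor polynomial of degree $r-1$ in $y$ around $z$. The error is $\lesssim\delta^r(z-s)^{\beta-1-r}$. For $s\ge z-\delta$, approximate $k(y-s)$ by $0$. As a function of $s$ this approximation lies in $U$, so

$$\mathrm{dist}(\Psi(y),U)^2\lesssim\delta^{2r}\int_\delta^\infty t^{2\alpha-1-2r}\,dt+\int_0^{2\delta}t^{2\alpha-1}\,dt\lesssim\delta^{2\alpha}.\qquad\square$$

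**Lemma 4.2.** *Let $w$ be $q$ times differentiable on $[0,1]$, with $|w^{(i)}(0)|\le K$ for $0\le i\le q$ and $|w^{(q)}(y)-w^{(q)}(z)|\le K|y-z|^{\alpha-q}$ for all $y,z$. For every $\delta\in(0,1]$ there is a $u\in H$ with*

$$\|u\|\lesssim K\delta^{-1/2},\qquad\sup_{y\in[0,1]}|\langle u,\Psi(y)\rangle-w(y)|\lesssim K\delta^\alpha.$$

*Proof.* By homogeneity we may take $K=1$. The $\mathbb R^r$-component of $u$ reproduces the Taylor polynomial of degree $q$ of $w$ at $0$, with bounded coefficients. After subtracting this polynomial we may assume that $w^{(i)}(0)=0$ for $i\le q$. Extend $w$ to $\mathbb R$ by keeping $w^{(q)}$ constant on $(-\infty,0]$ and on $[1,\infty)$. The extension vanishes on $(-\infty,0]$, grows at most polynomially, and satisfies the same Hölder condition. It suffices to find a function $g$, vanishing on $(-\infty,0]$, with

$$\|g\|_\infty\lesssim\delta^{-1/2},\qquad\|w-k*g\|_\infty\lesssim\delta^\alpha.$$

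Its restriction to $[0,1]$ then serves as the $L^2$-component of $u$.

For $t>0$ let $\Delta_tf(y)=f(y)-f(y-t)$. We have

$$\|\Delta_t^rw\|_\infty+\|\Delta_t^{2r}w\|_\infty\lesssim t^\alpha,\qquad\|\Delta_t^rk\|_{L^1}\lesssim t^\beta. \tag{4.1}$$

For the first bound, $\Delta_t^qw$ is $t^q$ times an average of translates of $w^{(q)}$. Hence $|\Delta_t^{q+1}w|\le t^\alpha$, and each further difference at most doubles this. For the second, scaling gives $\|\Delta_t^rk\|_{L^1}=t^\beta\|\Delta_1^rk\|_{L^1}$. The last norm is finite, because $k$ is locally integrable and $\Delta_1^rk(y)=O(y^{\beta-1-r})$ as $y\to\infty$.

Consider the continuous functions

$$F_t=k*\Delta_t^{2r}w=(\Delta_t^rk)*(\Delta_t^rw).$$

Applying (4.1) to the two expressions gives

$$|F_t(y)|\lesssim t^\alpha\min(y,t)^\beta,\qquad y\ge0. \tag{4.2}$$

It follows that $\int_0^\infty|F_t(y)|\,t^{-1-\beta}dt\lesssim y^\alpha$, and that $F(y)=\int_0^\infty F_t(y)\,t^{-1-\beta}dt$ is continuous. The Laplace transform of $k$ is $\Gamma(\beta)s^{-\beta}$. By Fubini's theorem, the Laplace transforms of $F$ and $w$ therefore satisfy, for $s>0$,

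$$\hat F(s)=\hat w(s)\,\Gamma(\beta)s^{-\beta}\int_0^\infty(1-e^{-st})^{2r}\,t^{-1-\beta}dt=\kappa\,\hat w(s).$$

The substitution $t\mapsto t/s$ shows that $\kappa\in(0,\infty)$ depends only on $\alpha$. Thus $F=\kappa w$.

Now set

$$g=\frac1\kappa\int_\delta^\infty(\Delta_t^{2r}w)\,t^{-1-\beta}dt,\qquad\text{so that}\qquad w-k*g=\frac1\kappa\int_0^\delta F_t\,t^{-1-\beta}dt.$$

By (4.1), $\|g\|_\infty\lesssim\int_\delta^\infty t^{-3/2}dt\lesssim\delta^{-1/2}$. By (4.2), $\|w-k*g\|_\infty\lesssim\int_0^\delta t^{\alpha-1}dt\lesssim\delta^\alpha$. $\square$

### 4.2 Proof of Theorem 2.1

Write $T=T_n$, $M=M_n$, $J=[-M,M]$ and $N=T_n\varepsilon_n^2$, so that

$$N^{1+2\alpha}=TM^{2\alpha}.$$

Take $n$ so large that $T\ge1$ and $M>\max(1,|x_0|)$. Constants may now depend on $\alpha$, $\theta_0$, $\sigma$ and $x_0$, but not on $n$ or on the path. Put

$$\Phi(x)=(2M)^\alpha\,\Psi\Big(\frac{x+M}{2M}\Big)\quad\text{for }x\in J,$$

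and $\Phi=0$ outside $J$. Since $k$ is homogeneous, $\langle\Phi(x),\Phi(x')\rangle$ is the covariance function of (2.3). So Theorem 3.1 applies to $\Pi_n$.

*Step 1: $R\lesssim N$.* Let $w(y)=(2M)^{-\alpha}\theta_0(2My-M)$ for $y\in[0,1]$. The Hölder constant of $w^{(q)}$ is at most that of $\theta_0^{(q)}$. The values $w^{(i)}(0)=(2M)^{i-\alpha}\theta_0^{(i)}(-M)$ are bounded in $n$. For $1\le i\le q$ this holds because $\theta_0^{(i)}$ is bounded, and for $i=0$ because $|\theta_0(-M)|\lesssim M^{\min(\alpha,1)}$. Lemma 4.2 with $\delta=1/N$ now gives a $u$ with $\|u\|^2\lesssim N$ and $|f_u-\theta_0|\lesssim(M/N)^\alpha$ on $J$. Hence

$$R\lesssim T(M/N)^{2\alpha}+N=2N.$$

*Step 2: $D\lesssim N$.* For $\tau\in(0,1]$, let $U$ be the subspace of Lemma 4.1 with $v=N\tau^{1/(1+2\alpha)}$. The operator $\tau A(1+\tau A)^{-1}$ is dominated both by the identity and by $\tau A$. Compute its trace in orthonormal bases of $U$ and $U^\perp$, using the first bound on $U$ and the second on $U^\perp$. This gives

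$$\sum_j\frac{\tau\lambda_j}{1+\tau\lambda_j}\le\dim U+\tau\int_0^T\frac{\mathrm{dist}(\Phi(X_t),U)^2}{\sigma^2(X_t)}\,dt\lesssim v+\tau TM^{2\alpha}v^{-2\alpha}=2v.$$

Consequently

$$D=\int_0^1\sum_j\frac{\tau\lambda_j}{1+\tau\lambda_j}\,\frac{d\tau}\tau\lesssim N\int_0^1\tau^{1/(1+2\alpha)}\,\frac{d\tau}\tau\lesssim N.$$

Draws from the posterior vanish outside $J$, so $\|\theta-\theta_0\|_T^2=Th_n^2(\theta,\theta_01_J)$. Steps 1 and 2 and Theorem 3.1 with $s=N$ show that, for every sufficiently large constant $L$,

$$\mathbb E_{\theta_0}\Pi_n\big(\theta:h_n(\theta,\theta_01_J)>L\varepsilon_n\mid X^{T_n}\big)\le e^{-N}. \tag{4.3}$$

*Step 3: the path stays in $J$.* The generator of $X$ maps the function $\cosh(cx)$ to

$$c\cosh(cx)\big(\theta_0(x)\tanh(cx)+\tfrac12c\,\sigma^2(x)\big).$$

By (2.2) we can fix $c>0$ so small that this is negative for all large $|x|$. It is then bounded above on $\mathbb R$ by a constant $C_0>0$. Let $\rho$ be the first time at which $|X_t|=M$. Itô's formula gives

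$$\cosh(cM)\,\mathbb P_{\theta_0}(\rho\le T)\le\mathbb E_{\theta_0}\cosh(cX_{\rho\wedge T})\le\cosh(cx_0)+C_0T.$$

On the event $\{\rho>T\}$ we have $h_n(\theta,\theta_0)=h_n(\theta,\theta_01_J)$ for all $\theta$. Together with (4.3) this yields, for a constant $C$,

$$\mathbb E_{\theta_0}\Pi_n\big(\theta:h_n(\theta,\theta_0)>L\varepsilon_n\mid X^{T_n}\big)\le e^{-T_n\varepsilon_n^2}+CT_ne^{-c\log^pT_n}.$$

The right side tends to $0$, because $T_n\varepsilon_n^2\to\infty$ and $p>1$. $\square$

**Remark 4.3.** Suppose that $M_n=M>0$ is fixed, and that the $C^\alpha$ condition is imposed on $J=[-M,M]$ only. Steps 1 and 2 apply as soon as $N\ge1$, with constants depending on $M$. So (4.3) holds with $\varepsilon_n=(T_n/M)^{-\alpha/(1+2\alpha)}$. In the distance $h_n$, the posterior thus contracts around $\theta_01_J$ at the rate $T_n^{-\alpha/(1+2\alpha)}$, with no logarithmic factor. This is the behaviour conjectured in Section 2.3 of Panzar and Van Zanten (2009).
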